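# Efficient estimation in a symmetric location mixture up to the loss of identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-component location mixture of an unknown symmetric density loses identifiability when the mixing probability $p$ is $0$, $1/2$ or $1$, or when the distance $s$ between the locations is $0$. Balabdaoui (2017) observed very large variances of the Hodges-Lehmann estimator near these values, and left open the efficiency bound and its attainment by this estimator. For densities with finite Fisher information whose positivity set is an interval, we give the efficient score as an explicit series. If the mean exists, the Hodges-Lehmann covariance matrix never equals the bound. Our main result is an estimator that stays asymptotically normal and efficient as the parameter approaches the singular set, as long as $\sqrt n\,p(1-p)|1-2p|s^5\to\infty$. When this quantity is bounded, no estimator is consistent in relative error. These two results assume a known bound on the locations and further conditions on the density, met by the Gaussian, logistic and Student laws. If $p\to1/2$ and $s\to0$ together, they also require $s$ to decay at least polynomially. For the three laws just named and fixed $s$, the efficiency bound stays finite as $p\to1/2$.

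## 1. Introduction

### 1.1. A brief overview

Let $X_1,\dots,X_n$ be independent with density

$$f_\theta(x)=p\,g(x-\mu_1)+q\,g(x-\mu_2),\qquad \theta=(p,\mu_1,\mu_2),\quad q=1-p,\tag{1.1}$$

where $g$ is an unknown even density. We write

$$s=\mu_2-\mu_1,\qquad v=pq,\qquad \varepsilon=p-q .$$

Bordes et al. (2006) and Hunter et al. (2007) proved that $\theta$ is identifiable on

$$\Theta^*=\{\theta:\ 0<p<1,\ p\ne1/2,\ \mu_1<\mu_2\}.$$

At the excluded values the mixture is itself symmetric, and identifiability fails.

Butucea and Vandekerkhove (2014) built an asymptotically normal estimator from the empirical characteristic function, for $\theta$ in a compact subset of $\Theta^*$. Wu et al. (2017) proposed a profile Hellinger estimator, and Balabdaoui and Doss (2018) studied log-concave $g$. Xiang et al. (2019) survey the area. Efficient estimators are known when there is a single component (Stone, 1975; see Wang and Gao, 2026, for finite-sample optimality) and when one component is parametric (Ma and Yao, 2015).

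### 1.2. The plug-in estimator

Let $\Delta_\theta=p\delta_{\mu_1}+q\delta_{\mu_2}$, and let $\nu^-$ denote the reflection of a measure $\nu$. The density $f_\theta\star\Delta_\theta^-$ is even. The Hodges-Lehmann estimator of Hunter et al. (2007) minimizes the $L_2$ distance between the distribution functions of $\mathbb P_n\star\Delta_\theta^-$ and of its reflection, where $\mathbb P_n$ is the empirical measure.

Balabdaoui (2017) established its asymptotic normality. She also found that the limiting variances can be enormous near the boundary of $\Theta^*$. Her Remark 2.10 asks for the efficiency bound and whether the estimator attains it.

### 1.3. Problem, results and limitations

A bound at a fixed parameter does not tell us how close to the boundary a normal approximation can hold, or whether the large variances are due to the model or to the estimator. We address these questions as well. Throughout, $g$ has finite Fisher information and $\{g>0\}$ is an interval. The relevant measure of distance to the boundary is

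$$\tau(\theta)=pq\,|p-q|\,s^5 .$$

1. The efficient score is a geometrically convergent series (Theorem 2.1). If $g$ has a mean, the Hodges-Lehmann covariance matrix differs from the bound at every $\theta\in\Theta^*$ (Theorem 2.2).
2. One estimator is asymptotically normal and locally asymptotically minimax along sequences $\theta_n$ with $\sqrt n\,\tau(\theta_n)\to\infty$ (Theorem 2.4). If $\sqrt n\,\tau(\theta_n)$ is bounded, consistency in relative error is impossible (Theorem 2.5).
3. Under the conditions of Theorem 2.4, the large variances caused by a rare component or by merging locations are unavoidable. Those caused by $p\to1/2$ with $s$ fixed are avoidable: $\theta$ can be estimated at the rate $\sqrt n$ as soon as $\sqrt n\,|p-1/2|\to\infty$.

Items 2 and 3 assume that the locations lie in a known interval. For $p\to1/2$ we need a Fourier coefficient of $g$ to be nonzero. For $pq\to0$ or $s\to0$ we need smoothness and tail conditions. For Gaussian, logistic and Student $g$, the only convergent sequences left out are those where $p_n\to1/2$ and $s_n\to0$, but $s_n$ is not $O(n^{-\gamma})$ for any $\gamma>0$.

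Several ingredients are borrowed. The elimination of one component by reflection is equation (12) of Hunter et al. (2007), and the first term of our preliminary contrast is a variant of that of Butucea and Vandekerkhove (2014). Optimally weighted trigonometric moments go back to Feuerverger and McDunnough (1981), and we regularize them in the spirit of Carrasco and Florens (2000). Sample splitting is used as in Schick (1986). Reparametrization near a singular information matrix appears in Rotnitzky et al. (2000) and Han and McCloskey (2019). Moment coordinates for mixtures with a known kernel appear in Heinrich and Kahn (2018) and Wu and Yang (2020). General theories of weak identification in semiparametric models are given by Kaji (2021) and Lee (2024).

### 1.4. Organization of the paper

Section 2 states the results and describes the estimator. Section 3 works out some examples. All proofs are in Section 4.

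## 2. Efficiency inside the parameter space and near its boundary

We assume from now on that $g$ is even and absolutely continuous, that $\int (g')^2/g<\infty$, and that $\{g>0\}=(-r,r)$ with $r\le\infty$.

For a function $u$, put $u_\pm(t)=u(t\pm s)$ and $\bar u=(u_++u_-)/2$. The Fourier transform is $u^*(t)=\int e^{itx}u(x)\,dx$, and $\varphi_\theta=\Delta_\theta^*$. On $\Theta^*$ we have $|\varphi_\theta|\ge|\varepsilon|>0$, so $\varphi_\theta$ has a continuous argument $\Phi_\theta$ with $\Phi_\theta(0)=0$.

### 2.1. Deriving the efficiency bound

Call $k$ a *nuisance direction* if it is even and continuous, has compact support in $(-r,r)$, and integrates to zero. Let $\Lambda_\theta$ be the closure in $L_2(f_\theta)$ of the corresponding scores $(k\star\Delta_\theta)/f_\theta$. The efficient score is the projection of $\nabla f_\theta/f_\theta$ on $\Lambda_\theta^\perp$, and the efficient information $I(\theta)$ is its covariance matrix. These definitions also make sense at $p=1/2$.

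For odd $\psi$, define

$$H_\psi(x)=p\,\psi(x-\mu_1)+q\,\psi(x-\mu_2).$$

Put $w=(1-3v)g+v\bar g$ and

$$Q\psi=\frac{v}{2w}\big\{(g+g_+)\psi_++(g+g_-)\psi_-\big\},\qquad 
b=\begin{pmatrix}(g_+-g_-)/2\\ -p(pg'+q\bar g')\\ -q(qg'+p\bar g')\end{pmatrix}.$$

**Theorem 2.1.** *Let $\theta\in\Theta^*$. The norm of $Q$ on $L_2(w)$ is at most $\rho=\{v/(1-3v)\}^{1/2}<1$. The centered functions orthogonal to $\Lambda_\theta$ form the space*

$$\mathcal H_\theta=\{H_\psi:\ \psi\in L_2(w)\text{ odd}\}.$$

*The efficient score is $H_{\psi_0}$, where*

$$\psi_0=\sum_{j\ge0}(-Q)^j(b/w),$$

*and $I(\theta)=\int\psi_0b^T$ is positive definite.*

### 2.2. The Hodges-Lehmann estimator does not attain the bound

Let $B(t)=\int_{-\infty}^tb$ and $\Psi(t)=\int_0^tB$. After reordering the coordinates, the matrix $\mathbb A$ in Theorem 2.6 of Balabdaoui (2017) is $4\int BB^T=-4\int\Psi b^T$, and her vector $\mathbb V$ has the covariance of $8H_\Psi(X)$. Her asymptotic covariance matrix is therefore

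$$\Sigma_{HL}=\operatorname{Cov}\Big\{\Big(\int\Psi b^T\Big)^{-1}H_\Psi(X)\Big\}.$$

**Theorem 2.2.** *Suppose that $\int|t|g(t)\,dt<\infty$.*

1. *For every $\theta\in\Theta^*$, the matrix $\Sigma_{HL}-I(\theta)^{-1}$ is nonnegative definite and not zero.*
2. *If $g>0$ everywhere and the locations are fixed, the variance that $\Sigma_{HL}$ assigns to $s$ is at least $c/(p-q)^2$ as $p\to1/2$, for some $c>0$.*

### 2.3. Constructing the estimator

Let $\kappa(\theta)$ be the vector of the first three odd cumulants of $\Delta_\theta$:

$$\kappa_1=p\mu_1+q\mu_2,\qquad\kappa_3=v\varepsilon s^3,\qquad\kappa_5=v\varepsilon(1-12v)s^5 .$$

**Lemma 2.3.** *The map $\kappa$ is a diffeomorphism from $\Theta^*$ onto $\{\kappa_3\neq0\}$, and*

$$\nabla_\kappa p=\frac{\big(0,\,-5(1-12v)s^2,\,3\big)^T}{2s^5},\qquad 
\nabla_\kappa s=\frac{\big(0,\,(-1+30v-120v^2)s^2,\,1-6v\big)^T}{2v\varepsilon s^4}.\tag{2.1}$$

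*For $R>0$ there are $c_0,C>0$ with the following property. If $|\mu_1|,|\mu_2|\le R$ and $\delta=|\kappa(\theta')-\kappa(\theta)|\le c_0\tau(\theta)$, then $v,|\varepsilon|,s$ change by a factor at most two from $\theta$ to $\theta'$, and*

$$\frac{|p'-p|}{v|\varepsilon|}+\frac{|s'-s|}{s}+|\theta'-\theta|\le\frac{C\delta}{\tau(\theta)}.\tag{2.2}$$

Suppose that the locations are known to lie in $(-R,R)$. Discard at most two observations, and split the rest into three blocks of equal size.

*Step 1.* Let $\mathbb P^*$ be the empirical characteristic function of the first block. Among the points of $\Theta^*\cap n^{-1/2}\mathbb Z^3$ with $|\mu_i|\le R$, let $\tilde\theta$ minimize

$$M_n(\theta)=\big\|\operatorname{Im}(\mathbb P^*\overline{\varphi_\theta})\big\|_{L_2[0,1]}+\sum_{j\ge1}2^{-j}\Big|\operatorname{Im}\big\{\mathbb P^*(j\pi/s)\,e^{-ij\pi\mu_1/s}\big\}\Big| .$$

*Step 2.* Put $K=\lceil\log(2+\sqrt n\,\tau(\tilde\theta))\rceil$, and consider the frequencies

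$$\mathcal T=\{j/K:1\le j\le K^2\}\cup\{j\pi/\tilde s:\ j\ge1,\ j\pi/\tilde s\le K\}.$$

Let $W(x)$ be the vector with entries $\sin(tx-\Phi_{\tilde\theta}(t))$, $t\in\mathcal T$. Let $\hat V$ be the average of $WW^T$ over the second block, plus $K^{-1}\mathrm{Id}$. Let $\hat D$ be the matrix whose row $t$ is $\nabla_\kappa\Phi_{\tilde\theta}(t)^T$ times the average of $\cos(tX_i-\Phi_{\tilde\theta}(t))$ over that block. Put $\hat I=\hat D^T\hat V^{-1}\hat D$.

*Step 3.* With $\overline W$ the average of $W$ over the third block, compute

$$\kappa(\tilde\theta)+\hat I^{-1}\hat D^T\hat V^{-1}\overline W .$$

Repeat these steps for the two cyclic permutations of the blocks. Let $\hat\kappa_n$ be the average of the three results, and set $\hat\theta_n=\kappa^{-1}(\hat\kappa_n)$. If an inverse does not exist, $\hat\theta_n$ is defined arbitrarily.

### 2.4. Efficiency up to the boundary

Near some parts of the boundary we need the following condition.

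**(S)** The density $g$ is positive and infinitely differentiable. For all $j\ge0$ and $a>0$, the function $\sup_{|y|\le a}|g^{(j)}(\cdot+y)|/g$ has finite moments of all orders under $g$.

Keep $g$ fixed, and let the true parameter $\theta_n\in\Theta^*$ converge to a point $\theta_\infty$ with locations in $(-R,R)$. We consider four regimes.

- **(R1)** $\theta_\infty\in\Theta^*$.
- **(R2)** $p_\infty=1/2$, $s_\infty>0$, and $g^*(j\pi/s_\infty)\ne0$ for some odd $j$.
- **(R3)** $p_\infty\ne1/2$, $v_\infty s_\infty=0$, and (S) holds.
- **(R4)** $p_\infty=1/2$, $s_n=O(n^{-\gamma})$ for some $\gamma>0$, and (S) holds.

In (R1) and (R2) we use the coordinates $\vartheta(\theta)=\theta$ and put $I_\infty=I(\theta_\infty)$. In (R3) and (R4) we use $\vartheta(\theta)=\kappa(\theta)$, and $I_\infty$ is defined as follows. Consider the probability densities

$$k_3(y)=1-|y|,\qquad k_5(y)=\tfrac54(1-|y|)^3(1+3|y|)$$

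on $[-1,1]$, and let $g_j(x)=\int g^{(j)}(x-sy)k_j(y)\,dy$ for $j=3,5$. Put

$$b_{v,s}=-\Big(g'+vs^2g_3,\ \ \frac{g_3}6-\frac{(1-12v)s^2g_5}{72},\ \ \frac{g_5}{120}\Big)^T,\qquad 
I_\infty=\int\frac{b_\infty b_\infty^T}{g},\tag{2.3}$$

where $b_\infty=b_{v_\infty,s_\infty}$. We can now state the main theorem.

**Theorem 2.4.** *Suppose that one of (R1)–(R4) holds and that $\sqrt n\,\tau(\theta_n)\to\infty$. Then $I_\infty$ is positive definite, and the following statements hold with $Z\sim\mathcal N(0,I_\infty^{-1})$.*

1. *The efficient information for $\vartheta$ at $\theta_n$ converges to $I_\infty$.*
2. *We have*
$$\sqrt n\,\{\vartheta(\hat\theta_n)-\vartheta(\theta_n)\}\to_dZ,\qquad 
n\{\hat\kappa_n-\kappa(\theta_n)\}^T\hat I\{\hat\kappa_n-\kappa(\theta_n)\}\to_d\chi^2_3 .$$
3. *For $h\in\mathbb R^3$ there are even densities $g_{n,h}$, converging to $g$ in $L_1$, with the following property. Let $P_{n,h}$ be the law of the sample with coordinates $\vartheta_{n,h}=\vartheta(\theta_n)+h/\sqrt n$ and density $g_{n,h}$. For all estimators $T_n$ and every subconvex loss $\mathcal L$,*
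$$\sup_{F\subset\mathbb R^3\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in F}E_{n,h}\,\mathcal L\big(\sqrt n(T_n-\vartheta_{n,h})\big)\ \ge\ E\mathcal L(Z).$$
*Moreover, $\sqrt n\{\vartheta(\hat\theta_n)-\vartheta_{n,h}\}\to_dZ$ under each $P_{n,h}$.*

Here subconvex means nonnegative, with closed, convex and symmetric sublevel sets. Neither the estimator nor the $\chi^2$ statistic requires knowledge of the regime. The next result shows that the condition on $\tau$ is sharp.

**Theorem 2.5.** *Suppose that one of (R2)–(R4) holds and that $\sqrt n\,\tau(\theta_n)$ is bounded. Then there are $\theta_n'\in\Theta^*$ and even densities $g_n^\circ$ such that*

$$\liminf_{n\to\infty}\big\{|\log(p_n'/p_n)|+|\log(q_n'/q_n)|+|\log(s_n'/s_n)|\big\}>0,$$

*while the Hellinger distance between $g\star\Delta_{\theta_n}$ and $g_n^\circ\star\Delta_{\theta_n'}$ is $O(n^{-1/2})$. Hence no estimator of $(p,q,s)$ has relative errors tending to zero in probability under both sequences.*

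**Remark 2.6.** The Gaussian, logistic and Student densities satisfy (S) and have $g^*>0$. The Laplace density is covered in (R1) and (R2) only. The uniform density has infinite Fisher information and is not covered.

**Remark 2.7.** The function $\sin\{\pi(x-\mu_1)/s\}$ is odd about both locations, so its mean is zero whatever $p$ is. It carries information on $s$ that survives at $p=1/2$. In (R2), the slight asymmetry of the data is needed only to select the right root of this estimating equation. Balabdaoui and Butucea (2014) obtained identifiability, including at $p=1/2$, under the stronger assumption that $g$ is a Pólya frequency density.

## 3. Is the loss due to the estimator? Some examples

**Nearly equal weights.** Let $p=1/2$ and $t=\pi/s$, with $g^*(t)\ne0$. The function $\sin\{t(x-\mu_1)\}$ is orthogonal to $\Lambda_\theta$. Its inner product with the score is $\frac12tg^*(t)(0,1,-1)$. Hence the bound for $s$ is at most

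$$\frac{2\{1-g^*(2t)\}}{t^2g^*(t)^2}.$$

For the standard Gaussian density and $s=3$, this is below $4.86$. With the labels observed and $g$ known, the bound would be $4$. So little is lost as $p\to1/2$, although the Hodges-Lehmann variance diverges.

**A rare component.** Assume (S), and let $p\to0$ with $s$ fixed. By (2.1) and Theorem 2.4, the bound for $\mu_1=\kappa_1-qs$ is of exact order $p^{-2}$. This divergence belongs to the model.

**Merging locations.** Let $g$ be standard Gaussian and $s_n\to0$. Then $I_\infty^{-1}=\operatorname{diag}(1,6,120)$. Under the conditions of Theorem 2.4, formula (2.1) gives

$$\sqrt n\,s_n^5(\hat p_n-p_n)\to_d\mathcal N(0,270).$$

As $s\to0$, the Hodges-Lehmann influence function for $\kappa_5$ tends to the element $\psi$ of $\operatorname{span}\{G-\frac12,g',g'''\}$ with $E\psi'=E\psi'''=0$ and $E\psi^{(5)}=120$. Here $G$ is the distribution function of $g$ and the expectations are under $g$. Gaussian integration shows that $E\psi^{(2k+1)}$ is proportional to $(-2)^{-k}(2k-1)!!\,k(k-1)$. By Hermite expansion, the limiting efficiency for $p$ is

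$$\frac{d_2}{\sum_{k\ge2}d_k}\approx0.247,\qquad d_k=\frac{\{(2k-1)!!\,k(k-1)\}^2}{4^k(2k+1)!}.$$

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1. Proof of Theorem 2.1

Put

$$J\psi=w(\psi+Q\psi)=\varepsilon^2g\psi+\frac v2\sum_\pm(g+g_\pm)(\psi+\psi_\pm).$$

Let $\psi$ be odd. In $\int H_\psi^2f_\theta$, substitute $x=\mu_1+t$ and average the integrand with its image under $t\mapsto s-t$. Since $p^3+q^3=\varepsilon^2+v$, this gives

$$\int H_\psi^2f_\theta=\frac12\int\Big\{\varepsilon^2(g\psi^2+g_-\psi_-^2)+v(g+g_-)(\psi+\psi_-)^2\Big\}=\int\psi J\psi.\tag{4.1}$$

In the middle expression, the square terms contribute $\int\psi^2w$ and the cross term contributes $\int\psi(Q\psi)w$. The product of the coefficients of $\psi^2$ and $\psi_-^2$ in the braces is at least $v(\varepsilon^2+v)(g+g_-)^2$. So the cross term is pointwise at most $\rho$ times the square terms, whether or not $\psi$ is odd. As $Q$ is symmetric, its norm is at most $\rho$. Also, (4.1) lies between $(1\pm\rho)\int\psi^2w$, so $\mathcal H_\theta$ is closed.

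A change of variables gives

$$\int H_\psi\,u=\int\psi\,(u\star\Delta_\theta^-).\tag{4.2}$$

This vanishes if $u=k\star\Delta_\theta$ with $k$ even. Hence $H_\psi$ is centered and orthogonal to $\Lambda_\theta$.

Conversely, let $H$ be centered and orthogonal to $\Lambda_\theta$. Then

$$p\{H(\mu_1+t)+H(\mu_1-t)\}+q\{H(\mu_2+t)+H(\mu_2-t)\}=0\quad\text{a.e. on }(-r,r).\tag{4.3}$$

Indeed, the left side is constant there, and its integral against $g$ is zero. On $U=\{g+g_->0\}$, put

$$\psi(t)=\{pH(\mu_1+t)+qH(\mu_2-t)\}/\varepsilon .$$

We have $U\cap(-U)=(-r,r)$, so by (4.3) $\psi$ extends to an odd function on $\mathbb R$. For $t\in U$ we also have $s-t\in U$, and

$$H_\psi(\mu_1+t)=p\psi(t)-q\psi(s-t)=H(\mu_1+t).$$

Thus $H=H_\psi$ on $\{f_\theta>0\}$, and $\psi\in L_2(w)$ by the pointwise bound above.

The odd part of $\nabla f_\theta\star\Delta_\theta^-$ is $b$. Finite Fisher information gives $b/w\in L_2(w)$. By (4.1) and (4.2), the efficient score is $H_{\psi_0}$ with $J\psi_0=b$, and the Neumann series solves this equation. Finally,

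$$\int\sin(tx)\,b(x)\,dx=g^*(t)\operatorname{Im}(\overline{\varphi_\theta}\nabla\varphi_\theta)(t)=g^*(t)\begin{pmatrix}-\sin st\\ tp(p+q\cos st)\\ tq(q+p\cos st)\end{pmatrix}.\tag{4.4}$$

The components are linearly independent near $t=0$ because $p\ne q$. Hence $I(\theta)$ is positive definite. □

### 4.2. Proof of Theorem 2.2

Let $G$ be the distribution function of $g$, and put $u=G-\frac12$ and $T=1-G$. Consider the operators

$$\mathsf C\psi=\tfrac12(\psi_++\psi_-),\qquad\mathsf S\psi=\tfrac12(\psi_+-\psi_-),\qquad\mathsf M\psi=\tfrac12\int_{-s}^s\psi(\cdot+y)\,dy .$$

Let $\mathcal M=\operatorname{span}\{1,\mathsf C,\mathsf M\}$. The components of $\Psi$ span $\mathcal P=\{mu:m\in\mathcal M\}$, which does not depend on $p$, and $\Psi''=b$. We write $m(\zeta)$ for the eigenvalue of $m$ on $e^{-\zeta t}$. Thus $\mathsf C(\zeta)=\cosh\zeta s$ and $\mathsf M(\zeta)=\sinh(\zeta s)/\zeta$.

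*Proof of part 2.* The influence function for $s$ is $H_\psi$, where $\psi\in\mathcal P$ and $\int\psi b=(0,-1,1)^T$. Subtracting the last two equations gives $\int\psi g'=2/\varepsilon$. At $p=1/2$, the form (4.1) vanishes only if $\psi=-\psi_-$. Since $\psi$ has a limit at infinity, this forces $\psi=0$. So (4.1) is uniformly positive definite on $\mathcal P$ near $p=1/2$, and the claim follows.

*Proof of part 1.* The cross-covariance of the Hodges-Lehmann influence function with the efficient score is the identity matrix. So $\Sigma_{HL}-I(\theta)^{-1}$ is the covariance of the difference between the two influence functions.

Suppose that it is zero. Then there is a linear bijection $m\mapsto m^\dagger$ of $\mathcal M$ with $-(mu)''=J(m^\dagger u)$. Put $\Omega=1-2v+2v\mathsf C$ and $\ell(m)=m^\dagger(0)/2$. Since $J1=\Omega g$,

$$-mg'=\ell(m)\,\Omega g-J(m^\dagger T),\qquad m\in\mathcal M.\tag{4.5}$$

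We show that this system has no solution.

*Step 1: the tail is exponential.* Integrating (4.5) from $t$ to $\infty$ gives

$$mg=\ell(m)\,\Omega T-\varrho_m,\qquad\varrho_m(t)=\int_t^\infty J(m^\dagger T).$$

Taking $m=\mathsf C$ gives $g_-\le CT_-$. So the hazard rate $y=g/T$ is bounded, $T$ is positive, and shifts of $T$ are comparable with $T$. In particular, $\varrho_m$ and $\varrho_m'$ are $O(T^2)$.

If $\ell(1)=0$, then $(1/T)'$ is bounded, which contradicts $\int_0^\infty T<\infty$. Therefore $\ell(1)>0$ and $y\ge c$ for large $t$. This in turn gives $\ell(\mathsf M)>0$.

Put $\alpha=\ell(\mathsf C)/\ell(1)$ and $\sigma=\ell(\mathsf M)/\ell(1)$, and write $\partial$ for differentiation. Eliminating $\Omega T$ gives

$$(\mathsf C-\alpha)T=\int_t^\infty(\alpha\varrho_1-\varrho_{\mathsf C}),\qquad(\mathsf S-\sigma\partial)T=\varrho_{\mathsf M}-\sigma\varrho_1 .$$

Apply $\mathsf C+\alpha$ to the first equation and $\mathsf S+\sigma\partial$ to the second, and subtract. Since $\mathsf C^2-\mathsf S^2=1$, we obtain

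$$T''-\frac{\alpha^2-1}{\sigma^2}\,T=Y.$$

Here $Y=O(T^2)$ is bilinear in $(g,T)$ and is built from shifts, averages and tail integrals.

It follows that $y'=y^2-(\alpha^2-1)/\sigma^2+O(T)$. As $y$ eventually stays between two positive constants, $(\alpha^2-1)/\sigma^2=\lambda^2$ for some $\lambda>0$. Solving $(y-\lambda)'=(y+\lambda)(y-\lambda)+O(T)$ from infinity gives $y=\lambda+O(T)$. Hence $T\sim c_1e^{-\lambda t}$ with $c_1>0$. Rescaling the axis, we may take $\lambda=1$.

*Step 2: a recursion.* We now have

$$T(t)=c_1e^{-t}+\int_t^\infty\sinh(x-t)Y(x)\,dx.$$

If $T$ and $g$ have expansions in powers of $e^{-t}$ to some order, then $Y$ has one to the next order, starting with $e^{-2t}$. By induction, $T$ has an asymptotic expansion $\sum_{k\ge1}c_ke^{-kt}$ that can be differentiated twice.

Insert this expansion in (4.5), and relabel $m^\dagger$ as $m$. For all $m\in\mathcal M$ and $N\ge1$ we get

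$$N a_m(N)\,c_N=\sum_{k+l=N}k\,c_kc_l\,j(k,l)\,m(l).\tag{4.6}$$

The sum is over $k,l\ge1$, and

$$j(k,l)=\varepsilon^2+v\{1+\cosh ks+\cosh ls+\cosh(k+l)s\},\qquad a_m(N)=\tfrac12m(0)\Omega(N)-Nm^\circ(N),$$

where $m^\circ$ is the preimage of $m$ under $\dagger$.

Each $a_m$ is a combination of $N\cosh Ns$, $\cosh Ns$, $\sinh Ns$, $N$ and $1$. Therefore

$$\text{either }a_m(N)=O(N),\quad\text{or }|a_m(N)|\ge ce^{Ns}\text{ for all large }N.\tag{4.7}$$

For $m=1$, the symmetry of $j$ turns (4.6) into

$$2a_1(N)c_N=\sum_{k+l=N}c_kc_l\,j(k,l).\tag{4.8}$$

In particular, $a_1(1)=0$.

*Step 3: the case $a_1(N)=O(N)$.* Here $a_1(N)=\frac12-v+ve^{-Ns}-AN$ for some constant $A$. The condition $a_1(1)=0$ gives $A>0$, so $a_1(N)<0$ for $N\ge2$.

By (4.8), the $c_N$ are nonzero and alternate in sign. Thus the terms of the sum in (4.8), divided by their total, form a symmetric probability distribution on the pairs $(k,l)$. By (4.6), the ratio $a_{\mathsf M}(N)/a_1(N)$ is the mean of $(2k/N)\sinh(ls)/l$ under this distribution.

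That function is at most $CN^{-2}e^{Ns}$, and the pairs with $l\ge N/2$ have mass at least $1/2$. As $|a_1(N)|$ is of order $N$,

$$cN^{-1}e^{Ns/2}\le|a_{\mathsf M}(N)|\le CN^{-1}e^{Ns}.$$

This contradicts (4.7).

*Step 4: the case $|a_1(N)|\ge ce^{Ns}$.* Now (4.8) gives $|c_N|\le C\sum_{k+l=N}|c_kc_l|$ for large $N$. By induction, $|c_N|\le\eta A^N/N^2$ for a small $\eta$ and a large $A$. So $\sum c_ke^{-kt}$ converges in a maximal half-plane $\operatorname{Re}t>t_0$.

For the rest of the proof, let $T$ denote this sum and let $g=-T'$. They satisfy (4.5) by (4.6). Integrating the equation with $m^\dagger=1$ gives

$$\varepsilon^2T^2+\frac v2\big\{(T+T_-)^2+(T+T_+)^2\big\}=\text{a linear combination of }T,\,T_\pm,\,T',\,T'_\pm.\tag{4.9}$$

Suppose that $t_0>-\infty$. Put $U=\sum c_ke^{-kt}/k$, so that $U'=-T$ and $\mathsf MT=-\mathsf SU$. The equation (4.5) with $m^\dagger=\mathsf M$ expresses $(g+g_-)(t)\,U(t-2s)$ through functions that are holomorphic for $\operatorname{Re}t>t_0+s$. Hence $U$ extends meromorphically to $\operatorname{Re}t>t_0-s$.

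A power series has a singularity on its circle of convergence. So $U$ has a pole $t_1$ with real part $t_0$, and $T$ has a pole of order $d\ge2$ there. At $t_1+s$, the left side of (4.9) has a pole of order $2d$, and the right side has one of order at most $d+1$. This is impossible.

Thus $T$ is an entire function of $e^{-t}$. Let $\omega(x)$ be the maximum of $|T|$ on $\operatorname{Re}t=-x$. By (4.9) and Cauchy's estimate,

$$\omega(x)^2\le C\omega(x)\,\omega(x-s)+C\omega(x+\delta)/\delta,\qquad0<\delta\le1 .$$

If $T$ is not a polynomial in $e^{-t}$, the slope of the convex function $\log\omega$ tends to infinity, so $\omega(x-s)=o(\omega(x))$. Then $\omega(x+\delta)\ge c\delta\,\omega(x)^2$ for all large $x$. Along $x_{i+1}=x_i+2^{-i}$, the numbers $y_i=c2^{-i-1}\omega(x_i)$ satisfy $y_{i+1}\ge y_i^2$. For large $x_0$ this makes $\omega$ unbounded on a bounded interval, which is absurd.

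So $T$ is a polynomial in $e^{-t}$, of some degree $d\ge1$. But then (4.8) with $N=2d$ gives $c_d^2\,j(d,d)=0$, a contradiction. □

### 4.3. The cumulant coordinates and the preliminary estimator

*Proof of Lemma 2.3.* The ratio

$$\frac{\kappa_5^3}{\kappa_3^5}=\frac{(1-12v)^3}{v^2(1-4v)}$$

has derivative $-2(1-12v)^2/\{v^3(1-4v)^2\}$. It therefore decreases strictly from $\infty$ to $-\infty$ on $(0,1/4)$, and it determines $v$. Then $\kappa_3$ determines the sign of $\varepsilon$ and the value of $s$, and $\kappa_1$ determines the locations.

The Jacobian determinant of $(\kappa_3,\kappa_5)$ with respect to $(p,s)$ is $-2v\varepsilon s^7$, and inversion gives (2.1). As long as $s\le4R$, (2.1) implies

$$|dp|/(v|\varepsilon|)+|ds|/s\le C|d\kappa|/\tau .$$

The same bound holds for $|d\log v|$ and $|d\log|\varepsilon||$. Integrate along the segment from $\kappa(\theta)$ to $\kappa(\theta')$. If $c_0$ is small, a continuity argument shows that $v,|\varepsilon|,s$ stay within a factor two of their initial values. Then (2.2) follows, using $\mu_1=\kappa_1-qs$. □

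The interpolation argument in the next lemma is in the spirit of Wu and Yang (2020).

**Lemma 4.1.** *Fix $a,t_0>0$. Every signed measure $\nu$ supported on at most eight points of $[-a,a]$ satisfies*

$$\Big|\int u\,d\nu\Big|\le C\,\|u\|_{C^7[-a,a]}\,\|\nu^*\|_{L_2[0,t_0]},$$

*where $C$ depends only on $a$ and $t_0$.*

*Proof.* Let $x_1,\dots,x_8$ be distinct points containing the support. The function $\nu^*$ solves $\prod_j(\partial-ix_j)\nu^*=0$. The $L_2[0,t_0]$ norm of a solution is a norm on its initial data, and it depends continuously on $(x_j)\in[-a,a]^8$. By compactness, the moments of $\nu$ of order at most seven are bounded by $C\|\nu^*\|_{L_2[0,t_0]}$.

Now replace $u$ by its interpolation polynomial at the $x_j$. By Newton's formula, its coefficients are at most $C\|u\|_{C^7}$. □

From now on, $f_n=f_{\theta_n}$ and $f_\infty=f_{\theta_\infty}$. Since $g'$ is integrable,

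$$\|f_\theta-f_{\theta'}\|_1\le C|\theta-\theta'|.\tag{4.10}$$

**Proposition 4.2.** *Under the conditions of Theorem 2.4, $\vartheta(\tilde\theta)-\vartheta(\theta_n)=O_P(n^{-1/2})$.*

*Proof.* Let $M$ be the contrast $M_n$ with $\mathbb P^*$ replaced by $f_n^*$. The errors in the two terms of $M_n$ are at most

$$Z_0=\|\mathbb P^*-f_n^*\|_{L_2[0,1]},\qquad Z(s)=\sum_j2^{-j}|\mathbb P^*-f_n^*|(j\pi/s).$$

Both have second moment at most $C/n$, uniformly in $s$. The contrast at $\theta$ vanishes when $\mathbb P^*$ is replaced by $f_\theta^*$, so (4.10) gives $M(\theta)\le C|\theta-\theta_n|$. Comparing $\tilde\theta$ with a grid point within $Cn^{-1/2}$ of $\theta_n$, we get $M_n(\tilde\theta)=O_P(n^{-1/2})$.

Choose $t_0\le1$ with $g^*\ge1/2$ on $[0,t_0]$. The odd part of $\Delta_{\theta_n}\star\Delta_{\tilde\theta}^-$ has at most eight atoms. Its Fourier transform is $i\operatorname{Im}(\varphi_{\theta_n}\overline{\varphi_{\tilde\theta}})$, whose norm in $L_2[0,t_0]$ is at most $2\{M_n(\tilde\theta)+Z_0\}$. By Lemma 4.1, the odd moments of $\Delta_{\theta_n}\star\Delta_{\tilde\theta}^-$ up to order five are $O_P(n^{-1/2})$.

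The odd cumulants of this measure are $\kappa(\theta_n)-\kappa(\tilde\theta)$. Each monomial in the expression of an odd cumulant contains an odd moment. Hence

$$\kappa(\tilde\theta)-\kappa(\theta_n)=O_P(n^{-1/2}).$$

This settles (R1), (R3) and (R4).

In (R2), Lemma 2.3 gives $\tilde\theta-\theta_n\to_P0$. Take the odd $j$ in (R2) and put $t=j\pi/\tilde s$. The $j$th term of the series in $M(\tilde\theta)$ is $2^{-j}|g^*(t)|$ times

$$\big|p_n\sin t(\mu_{1,n}-\tilde\mu_1)-q_n\sin t(\mu_{2,n}-\tilde\mu_2)\big|=\tfrac t2|\tilde s-s_n|+o_P(|\tilde\theta-\theta_n|).$$

At $p=1/2$ we have $\partial\kappa_3/\partial p=s^3/2$, so $(\kappa_1,\kappa_3,s)$ are local coordinates. Consequently, with probability tending to one,

$$c\,|\tilde\theta-\theta_n|+c\,|\tilde s-s_n|\le O_P(n^{-1/2})+Z(\tilde s).$$

By Chebyshev's inequality, the probability that $Z(s)>An^{-1/2}+c|s-s_n|$ for some positive $s\in n^{-1/2}\mathbb Z$ is at most $C\sum_{k\ge0}(A+ck)^{-2}$. This tends to zero as $A\to\infty$, and the claim follows. □

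### 4.4. The local structure of the model

We first prepare for (R3) and (R4). Put $\beta=|\varphi_\theta|^2\nabla_\kappa\Phi_\theta=\operatorname{Im}(\overline{\varphi_\theta}\nabla_\kappa\varphi_\theta)$. By (4.4), its components are combinations of

$$e_1=t,\qquad e_3=\frac{2t(1-\cos st)}{s^2}=t^3k_3^*(st),\qquad e_5=\frac{60(2st+st\cos st-3\sin st)}{s^5}=t^5k_5^*(st).$$

Moreover,

$$\Phi_\theta(t)=\kappa_1t-\kappa_3t^3/6+\kappa_5t^5/120+O(t^7),\qquad|\varphi_\theta|^2=1-2v(1-\cos st).$$

Matching Taylor coefficients up to order five gives

$$\beta=\Big(e_1-vs^2e_3,\ \ -\frac{e_3}6-\frac{(1-12v)s^2e_5}{72},\ \ \frac{e_5}{120}\Big)^T.\tag{4.11}$$

Thus $b_{v,s}$ has sine transform $g^*\beta$, and it is the vector $b$ expressed in the coordinates $\kappa$. For bounded $s$, including $s=0$, the function $\beta$ and its derivatives in $(v,s)$ are bounded by a polynomial in $|t|$. The components of $b_\infty$ are linearly independent, so the matrix $I_\infty$ in (2.3) is positive definite.

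Next, let $\Gamma_\theta$ be the signed measure with Fourier transform

$$\chi_\theta=\varphi_\theta\sum_{j=0}^{L-1}(1-|\varphi_\theta|^2)^j+(1-|\varphi_\theta|^2)^L\,\frac{pe^{it\mu_1}-qe^{it\mu_2}}{\varepsilon}.$$

We take $L=0$ in (R3), and $L>1/(4\gamma)$ in (R4). Direct calculation gives

$$\operatorname{Re}(\chi_\theta\overline{\varphi_\theta})=1.\tag{4.12}$$

In other words, the even part of $\Gamma_\theta\star\Delta_\theta^-$ is $\delta_0$.

For the population calculations in (R3) and (R4), we translate the $n$th model so that its heavier location is $0$. This is harmless because translation is continuous in $L_2$. Then $f_n\ge g/2$ and $f_\infty=g$, and we put $S=b_\infty/g$.

Suppose that $|\varepsilon_n|\ge n^{-1/2}$. The measures $\Gamma_{\theta_n}$ are supported in a fixed interval $[-a,a]$, and for smooth $u$,

$$\Big|\int u\,d\Gamma_{\theta_n}\Big|\le C\|u\|_{C^{2L}[-a,a]},\qquad\int u\,d\Gamma_{\theta_n}\to u(0).\tag{4.13}$$

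In (R3), this holds because $\Gamma_{\theta_n}$ has mass one and bounded variation, and its other atom either tends to $0$ or has vanishing mass. In (R4), it holds because $1-|\varphi_\theta|^2$ is the transform of a second difference of step $s$, and $s_n^{2L}/|\varepsilon_n|\to0$.

Below, $\mathcal E$ denotes an even function, not depending on $n$, that has moments of all orders under $g$. Condition (S) provides such functions.

**Lemma 4.3.** *Assume (R3) or (R4), and $|\varepsilon_n|\ge n^{-1/2}$. Let $\delta_n=|\kappa(\theta_n')-\kappa(\theta_n)|$ be $O(n^{-1/2})$ and at most $c_0\tau(\theta_n)$. Then there are even densities $g_n^\circ\to g$ in $L_1$ such that $f_n^\circ=g_n^\circ\star\Delta_{\theta_n'}$ satisfies*

$$\|\sqrt{f_n^\circ}-\sqrt{f_n}\|_2=O(n^{-1/2}).$$

*If $\kappa(\theta_n')=\kappa(\theta_n)+h/\sqrt n$, then $\sqrt n(\sqrt{f_n^\circ}-\sqrt{f_n})\to\frac12h^TS\sqrt{f_\infty}$ in $L_2$.*

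*Proof.* Write $\Delta,\Gamma,\varphi,\chi$ for the objects at $\theta_n'$. By Lemma 2.3, (4.13) holds for $\Gamma$ as well. By (4.12), every complex number $z$ equals $\varphi\operatorname{Re}(z\overline\chi)+i\chi\operatorname{Im}(z\overline\varphi)$. Taking $z=f_n^*(t)$ gives the exact decomposition

$$f_n=k\star\Delta+o_n,\qquad o_n=g\star\nu\star\Gamma .$$

Here $k$ is the even part of $f_n\star\Gamma^-$, and $\nu$ is the odd part of $\Delta_{\theta_n}\star\Delta^-$.

We first bound $o_n$. We have

$$\nu^*=i|\varphi_{\theta_n}||\varphi|\sin(\Phi_{\theta_n}-\Phi_{\theta_n'}).$$

On a fixed interval of frequencies, $|\varphi_\theta|$ is eventually bounded below along the segment joining the two values of $\kappa$. By (4.11), $\nu^*=O(\delta_n)$ on that interval. Lemma 4.1, (4.13) and (S) then give

$$|o_n|\le\delta_n\,\mathcal Eg .$$

If the displacement is $h/\sqrt n$, then $\sqrt n\,\nu^*\chi\to-ih^T\beta_\infty$ pointwise, where $\beta_\infty$ is (4.11) at $\theta_\infty$. The measures $\sqrt n\,\nu\star\Gamma$ are bounded in the dual of $C^{7+2L}$ of a fixed interval, and trigonometric polynomials are dense in that space. Hence $\sqrt n\,o_n\to-h^Tb_\infty$ pointwise.

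The function $k$ integrates to one, and we show that its negative part is negligible. By (4.12), $k-g$ is the even part of $g\star(\Delta_{\theta_n}-\Delta)\star\Gamma^-$. Thus $|k-g|\le d_n\mathcal Eg$, where $d_n$ is the Wasserstein distance of order one between $\Delta_{\theta_n}$ and $\Delta$.

Match the two pairs of atoms, and use $\mu_1=\kappa_1-qs$, $\mu_2=\kappa_1+ps$ and (2.2). This gives

$$d_n\le C\{\delta_n+v_ns_n\delta_n/\tau(\theta_n)\}.$$

In (R3), the second term is at most $C\min(s_n,n^{-1/2}s_n^{-4})\le Cn^{-1/10}$. In (R4), it is at most $Cs_n$. So $d_n$ decays polynomially. Since $\mathcal E$ has all moments,

$$\int\max(-k,0)\le d_n\int_{\{\mathcal E>1/d_n\}}\mathcal Eg=o(1/n).$$

Let $g_n^\circ$ be $\max(k,0)$, normalized to be a density. Then $\|f_n^\circ-(f_n-o_n)\|_1=o(1/n)$. Therefore $\sqrt{f_n^\circ}$ is within $o(n^{-1/2})$ of $\max(f_n-o_n,0)^{1/2}$ in $L_2$. The latter function differs from $\sqrt{f_n}$ by at most

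$$|o_n|/\sqrt{f_n}\le2\delta_n\,\mathcal E\sqrt g .$$

Both claims follow, the second by dominated convergence. □

In (R1) and (R2), let $S$ be the efficient score at $\theta_\infty$. In all four regimes we then have $\int SS^Tf_\infty=I_\infty$.

**Proposition 4.4.** *Under the conditions of Theorem 2.4, $I_\infty$ is positive definite and the following statements hold.*

1. *There are $S_n$ with $\int S_nf_n=0$ and $S_n\sqrt{f_n}\to S\sqrt{f_\infty}$ in $L_2$, such that $\int HS_nf_n=\int H\,\nabla_\vartheta f_{\theta_n}$ for all $H\in\mathcal H_{\theta_n}$.*
2. *Let $W$ be built as in Step 2, from $\theta_n$ and any integers $K_n\to\infty$. For each $\eta>0$ there are matrices $A_n$ of bounded norm with*
$$\limsup_n\|A_n^TW\sqrt{f_n}-S\sqrt{f_\infty}\|_2\le\eta .$$
3. *There are even densities $g_{n,h}\to g$ in $L_1$ such that the mixture densities $f_{n,h}$ with coordinates $\vartheta_{n,h}$ satisfy*
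$$\sqrt n\big(\sqrt{f_{n,h}}-\sqrt{f_n}\big)\to\tfrac12h^TS\sqrt{f_\infty}\quad\text{in }L_2.$$

*Proof of 1 and 3.* In (R3) and (R4), take $S_n=(b_{v_n,s_n}\star\Gamma_{\theta_n})/f_n$. The identity follows from (4.2) and (4.12). The convergence follows from (4.13), (S) and dominated convergence. Statement 3 is contained in Lemma 4.3.

In (R1) and (R2), the map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable into $L_2$ near $\theta_\infty$. For instance,

$$\frac{\partial_{\mu_1}f_\theta}{\sqrt{f_\theta}}=-\sqrt p\,\frac{g'}{\sqrt g}(\cdot-\mu_1)\,\Big\{\frac{p\,g(\cdot-\mu_1)}{f_\theta}\Big\}^{1/2}.$$

The first factor is continuous in $L_2$. The factor in braces is bounded by one, and is continuous in $\theta$ wherever $g(\cdot-\mu_1)>0$.

For a fixed vector $k$ of nuisance directions, $k/g$ is bounded. So $(\nabla f_\theta-k\star\Delta_\theta)/\sqrt{f_\theta}$ is also continuous in $L_2$. At $\theta_\infty$, a suitable $k$ brings it arbitrarily close to $S\sqrt{f_\infty}$. Let $k_n$ run slowly enough through a sequence of such choices, and put

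$$S_n=(\nabla f_{\theta_n}-k_n\star\Delta_{\theta_n})/f_n,\qquad g_{n,h}=g-h^Tk_n/\sqrt n.$$

Both statements follow by a diagonal argument.

*Proof of 2.* The entry of $W$ at frequency $t$ is $H_{\sin(t\,\cdot)}/|\varphi_{\theta_n}(t)|$. Any $t>0$ is a limit of points of $\mathcal T$. If $\varphi_{\theta_\infty}(t)\ne0$, the corresponding entries converge boundedly to a nonzero multiple of $H_{\sin(t\,\cdot)}$, computed at $\theta_\infty$. Sines are total among the odd functions in $L_2$ of any finite symmetric measure. This proves the statement in (R1), by Theorem 2.1, and in (R3) and (R4), where $S$ is odd.

In (R2), let $\bar\mu$ be the midpoint of the limiting locations. The limits just found span the functions that are odd about $\bar\mu$. For odd $j$, the entry at $j\pi/s_n$ equals $\pm\sin\{j\pi(x-\mu_{1,n})/s_n\}$, so the functions $\sin\{j\pi(x-\mu_1)/s\}$ at $\theta_\infty$ are also available. We show that they suffice for the even part about $\bar\mu$ of a component of $S$.

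Call this even part $H$, and put $u(t)=H(\mu_1+t)$. Then $u(s-t)=u(t)$. The nuisance scores are even about $\bar\mu$, so $H$ satisfies (4.3), which says that $u$ is odd on $(-r,r)$. The reflections in $0$ and $s/2$ bring any point of $(-r,r)$ into $[0,s/2]$ without leaving $(-r,r)$. Hence $u$ extends to a function on $\mathbb R$ that is odd about $0$ and even about $s/2$.

Such a function has period $2s$. The Fourier series of its truncations contain only the functions $\sin(j\pi t/s)$ with $j$ odd. Truncating and then taking Fejér means gives the required approximation in $L_2(f_\infty)$.

*Positive definiteness.* Only (R2) remains. Both families of sines above are orthogonal to $\Lambda_{\theta_\infty}$. If $a^TS=0$, they therefore integrate to zero against $a^T\nabla f_{\theta_\infty}$. The functions $\sin\{t(x-\bar\mu)\}$ with $t$ small give

$$-4a_1\sin(st/2)+(a_2+a_3)\,t\cos(st/2)=0.$$

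Hence $a_1=0$ and $a_2=-a_3$. The odd $j$ in (R2) gives $g^*(j\pi/s)(a_2-a_3)=0$. Thus $a=0$. □

### 4.5. Proof of Theorem 2.4

*Part 1.* By statement 1 of Proposition 4.4, the efficient score at $\theta_n$ is the projection of $S_n$ on $\mathcal H_{\theta_n}$. By statement 2, the distance from $S_n$ to that space tends to zero. So the efficient information has the same limit as $\int S_nS_n^Tf_n$, namely $I_\infty$.

*Part 2.* Put $N_n=\sqrt n\,\tau(\theta_n)$, $\vartheta_n=\vartheta(\theta_n)$ and $\tilde\vartheta=\vartheta(\tilde\theta)$. We condition on the first block. By Proposition 4.2, it is enough to treat an arbitrary deterministic sequence $\tilde\theta$ with $\tilde\vartheta-\vartheta_n=O(n^{-1/2})$.

Lemma 2.3 gives $\tilde\theta-\theta_n=O(1/N_n)$ and $\tau(\tilde\theta)/\tau(\theta_n)\to1$. Thus Proposition 4.4 applies to $\tilde\theta$, with the same $S$. We write $\tilde S$ for the function in its statement 1, and $\tilde f=f_{\tilde\theta}$. Also, $K\sim\log N_n$ and $|\mathcal T|=O(K^2)$.

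For now, compute $\hat D$ and the update of Step 3 in the coordinates $\vartheta$. Put

$$V=\int WW^T\tilde f,\qquad D=\int W\,\nabla_\vartheta f_{\tilde\theta}^{\,T}=\int W\tilde S^T\tilde f .$$

Row $t$ of $D$ is $g^*(t)|\varphi_{\tilde\theta}(t)|\nabla_\vartheta\Phi_{\tilde\theta}(t)^T$. We claim that, with $\xi_n=K^C/N_n$ for a large enough $C$,

$$\hat V=V+K^{-1}\mathrm{Id}+O_P(\xi_n),\qquad\hat D=D+O_P(\xi_n),\qquad\int Wf_n=D(\vartheta_n-\tilde\vartheta)+O(\xi_n/\sqrt n).\tag{4.14}$$

The first relation follows from (4.10) and Chebyshev's inequality.

In (R1) and (R2), the average of cosines estimates $g^*|\varphi_{\tilde\theta}|$ with error $O_P(n^{-1/2})$. Also, $|\nabla_\theta\Phi_{\tilde\theta}|\le CK/|\tilde\varepsilon|$, and $N_n$ is of order $\sqrt n|\varepsilon_n|$. This gives the second relation. The third follows by expanding $g^*\operatorname{Im}(\varphi_{\theta_n}e^{-i\Phi_{\tilde\theta}})$ in $\theta_n$ around $\tilde\theta$, with remainder $O(K^2/n)$.

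In (R3) and (R4), $|\varphi_\theta|$ is bounded below on $[0,K]$ along the segment joining $\tilde\vartheta$ and $\vartheta_n$. In (R4) this uses $Ks_n\to0$. By (4.11), $\nabla_\kappa\Phi_\theta$ is $O(K^C)$ and varies by $O(\xi_n)$ along the segment. The average of cosines has error $O_P(1/N_n)$, which gives the second relation. The third follows because the entries of $\int Wf_n$ are $g^*|\varphi_{\theta_n}|\sin(\Phi_{\theta_n}-\Phi_{\tilde\theta})$. This proves (4.14).

Fix $e\in\mathbb R^3$, and put $\sigma^2=e^TI_\infty^{-1}e$. The update of $e^T\vartheta$ adds the third-block average of $\hat H=a^TW$, where $a$ minimizes $a^T\hat Va$ subject to $\hat D^Ta=e$.

Take $A_n$ from Proposition 4.4. Both $\hat D^TA_n$ and $A_n^T\hat VA_n$ equal $I_\infty+O(\eta)+o_P(1)$. So $\hat D$ has full rank with probability tending to one, and $A_n(\hat D^TA_n)^{-1}e$ satisfies the constraint. As $\eta$ is arbitrary and $\xi_n=o(1/K)$, with probability tending to one

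$$a^TVa+\frac{|a|^2}{2K}\le a^T\hat Va\le\sigma^2+o_P(1).$$

Hence $|a|=O_P(\sqrt K)$, and

$$\int\hat H\tilde S\tilde f=D^Ta=e+o_P(1).$$

Expanding the square, we obtain

$$\big\|\hat H\tilde f^{1/2}-e^TI_\infty^{-1}S\sqrt{f_\infty}\big\|_2^2\le\sigma^2-2\sigma^2+\sigma^2+o_P(1)=o_P(1).$$

It also follows that $a^T\hat Va\to_P\sigma^2$. Since $e$ is arbitrary, $\hat D^T\hat V^{-1}\hat D\to_PI_\infty$.

We have $\sup|\hat H|=O_P(K^C)$ and $\|\tilde f-f_n\|_1=O(1/N_n)$. So $\tilde f$ can be replaced by $f_n$ in the last display, which gives

$$\int\big(\hat H-e^TI_\infty^{-1}S_n\big)^2f_n\to_P0.$$

By (4.14) and the constraint $\hat D^Ta=e$, the bias of the update satisfies

$$e^T(\tilde\vartheta-\vartheta_n)+\int\hat Hf_n=O_P(|a|\xi_n/\sqrt n)=o_P(n^{-1/2}).$$

The third block is independent of $\hat H$. Therefore the average $\bar\vartheta$ of the three updates satisfies

$$\sqrt n(\bar\vartheta-\vartheta_n)=I_\infty^{-1}\frac1{\sqrt n}\sum_{i=1}^nS_n(X_i)+o_P(1).\tag{4.15}$$

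Since $S_n\sqrt{f_n}$ and $\sqrt{f_n}$ converge in $L_2$, the functions $|S_n|^2$ are uniformly integrable under $f_n$. Lindeberg's theorem shows that (4.15) converges in law to $Z$.

In (R3) and (R4) we have $\bar\vartheta=\hat\kappa_n$, so part 2 is proved.

In (R1) and (R2), the increment in Step 3 is the Jacobian $\dot\kappa(\tilde\theta)$ times the increment just analyzed. As $\kappa$ is a polynomial, $\hat\kappa_n=\kappa(\bar\vartheta)+O_P(1/n)$. Lemma 2.3 then gives

$$\hat\theta_n-\bar\vartheta=O_P\big(1/\{n\tau(\theta_n)\}\big)=o_P(n^{-1/2}),$$

so (4.15) holds for $\hat\theta_n$. Likewise,

$$\dot\kappa(\tilde\theta)^{-1}\{\hat\kappa_n-\kappa(\theta_n)\}=\bar\vartheta-\theta_n+o_P(n^{-1/2}),$$

which gives the $\chi^2$ limit.

*Part 3.* We have statement 3 of Proposition 4.4 and the uniform integrability of $|S_n|^2$. These are the inputs of Le Cam's expansion of the likelihood ratio; the proof of Theorem 7.2 in van der Vaart (1998) applies to triangular arrays under these two conditions. It gives

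$$\log\frac{dP_{n,h}}{dP_{n,0}}=\frac1{\sqrt n}\sum_{i=1}^nh^TS_n(X_i)-\frac12h^TI_\infty h+o_P(1).$$

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that any sequence of experiments with this expansion satisfies the lower bound in part 3. The convergence under $P_{n,h}$ follows from (4.15) and Le Cam's third lemma. □

### 4.6. Proof of Theorem 2.5

In (R2), and for those $n$ in (R4) with $|\varepsilon_n|<n^{-1/2}$, we have $\varepsilon_n=O(n^{-1/2})$. Replace $p_n$ by $1/2$. This changes $f_n$ by a factor $1+O(\varepsilon_n)$, and gives a density that is symmetric about the midpoint $\bar\mu$ of the locations. Write it as $g_n^\circ(\cdot-\bar\mu)$, and take

$$\theta_n'=(1/n,\ \bar\mu-s_n/4,\ \bar\mu).$$

Then $g_n^\circ\star\Delta_{\theta_n'}$ is within $2/n$ of this symmetric density in $L_1$. The Hellinger bound follows, and $s_n'/s_n=1/4$.

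In the remaining cases, increase $\kappa_5$ by $c_0\tau(\theta_n)=O(n^{-1/2})$, and apply Lemma 4.3. By (2.1), $p$ changes by at least $cv_n$ in (R3). In (R4), where $1-6v_n\to-1/2$, the distance $s$ changes by at least $cs_n$.

In all cases, the Hellinger affinity between the two laws of the sample stays bounded away from zero. So no test separates them consistently, whereas an estimator with vanishing relative errors under both would provide such a test. □

## References

Balabdaoui, F. (2017). Revisiting the Hodges-Lehmann estimator in a location mixture model: Is asymptotic normality good enough? *Electron. J. Stat.* **11** 4563–4595.

Balabdaoui, F. and Butucea, C. (2014). On location mixtures with Pólya frequency components. *Statist. Probab. Lett.* **95** 144–149.

Balabdaoui, F. and Doss, C. R. (2018). Inference for a two-component mixture of symmetric distributions under log-concavity. *Bernoulli* **24** 1053–1071.

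Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Stat.* **41** 227–239.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16** 797–834.

Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. R. Stat. Soc. Ser. B* **43** 20–27.

Han, S. and McCloskey, A. (2019). Estimation and inference with a (nearly) singular Jacobian. *Quant. Econ.* **10** 1019–1068.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

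Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica* **89** 733–763.

Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

Ma, Y. and Yao, W. (2015). Flexible estimation of a semiparametric two-component mixture model with one parametric component. *Electron. J. Stat.* **9** 444–474.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6** 243–284.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

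Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Wu, J., Yao, W. and Xiang, S. (2017). Computation of an efficient and robust estimator in a semiparametric mixture model. *J. Stat. Comput. Simul.* **87** 2128–2137.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

Xiang, S., Yao, W. and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statist. Sci.* **34** 391–404.
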